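# Farey Fractions and the Exponent 3/4 for Gradient Projection Successive Overrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient projection successive overrelaxation (GP-SOR) algorithm of Mangasarian and De Leone follows each SOR sweep by an exact line search. We ask how much this search can save on a linear complementarity problem with a strictly positive solution and a positive definite matrix $M_0+\mu M_1$, where $M_0$ has nullity at least two and $\kappa=1/\mu\to\infty$. For every stationary splitting whose limiting preconditioned matrix has a nonzero eigenvalue that is simple or nonreal, some starting points need $\Omega(\kappa^{3/4})$ iterations to halve the objective error. The exponent is sharp. For the $3\times3$ matrix $\mathbf 1\mathbf 1^T+\mu I$ and any fixed relaxation factor in $(0,2)$, serial GP-SOR started near the solution takes $\Theta(\kappa^{3/4}\log(1/\varepsilon))$ iterations in the worst case to reduce the error by a factor $\varepsilon$. Without the search the order is $\kappa$. We also give three-variable problems on which two processors are faster, or slower, than one by a factor $\Theta(\kappa^{1/4})$ in the local worst case.

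**Key Words:** SOR gradient projection, exact line search, lower bounds, parallel efficiency, linear complementarity problem.

## 1. Introduction

Consider the linear complementarity problem (LCP)

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0 \tag{1.1}$$

with a symmetric positive definite $k\times k$ matrix $M$. Its solution $\bar z$ minimizes $f(z):=\frac12z^TMz+q^Tz$ over $z\ge0$. The GP-SOR algorithm [7] solves

$$p=\big(z^i-\omega E(Mz^i+q+K(p-z^i))\big)_+ \tag{1.2}$$

for $p$, sets $d^i:=p-z^i$, and moves to the feasible point $z^{i+1}=z^i+\lambda_id^i$ at which $f$ is least. Here $E$ is a positive diagonal matrix and $B:=(\omega E)^{-1}+K$ has a positive definite symmetric part. In the serial algorithm, $E^{-1}$ is the diagonal of $M$ and $K$ is its strictly lower triangular part. The parallel algorithm keeps only the entries of $K$ that lie in $r$ diagonal blocks. Both converge for $0<\omega<2$. The experiments of [7] show parallel efficiencies as high as 169%, which are attributed there to the change in $K$.

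We study how much the line search and the choice of $K$ can gain as the problem becomes ill conditioned. The following assumptions hold throughout, and $\mu>0$ is always sufficiently small.

- $M=M_0+\mu M_1$ with fixed symmetric $M_0$ and $M_1$. The matrix $M_0\ne0$ is positive semidefinite, its null space $V_0$ has dimension $\nu\ge1$, and $M_1$ is positive definite on $V_0$.
- $E$ and $K$ do not vary with the iteration, and $B=B_0+O(\mu)$, where $B_0$ has a positive definite symmetric part.
- $\bar z>0$.

The condition number of $M$ is then of the order of $\kappa:=1/\mu$. Let $N$ be the least number of iterations that halves $f(z)-f(\bar z)$ from every starting point sufficiently close to $\bar z$. Lower bounds on $N$ are also lower bounds for arbitrary starting points. Our upper bounds are local.

The usual estimate for one iteration gives $N=O(\kappa)$. This is the true order for steepest descent, whose zigzag was described by Akaike [1]. It is also the true order for Gauss–Seidel without a line search on $\mathbf 1\mathbf 1^T+\mu I$, which is the worst-case example of Sun and Ye [10]. Park [8] recently gave an exact formula for the worst one-sweep contraction of such relaxation methods, with constraints allowed. Specially designed schedules of long steps can accelerate gradient methods [11, 9, 2], but they need not decrease $f$ at every step. GP-SOR has no schedule and no memory, and it always decreases $f$.

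The closest earlier work that we know is [4]. It shows that in two dimensions the residual directions of GMRES(1) follow a rotation, and that the long-term rate depends on how this rotation samples the one-step factors. Near $\bar z$, GP-SOR is GMRES(1) for the matrix $M^{1/2}B^{-1}M^{1/2}$. The new feature for $\nu\ge2$ is that the angle of the rotation moves, at a speed set by the line search. We show that the angle can be made to stop at each fraction with denominator of order $\kappa^{1/4}$. There are about $\kappa^{1/2}$ such fractions and each costs about $\kappa^{1/4}$ iterations. We then show, in the simplest examples, that no orbit is slower by more than a constant factor.

Section 2 derives the rotation. In Section 3, Theorem 3.3 proves

$$N\ge c\,\kappa^{\max\{3/4,\;1-1/\nu\}}$$

when $\nu\ge2$ and $B_0^{-1}M_0$ has a nonzero eigenvalue that is simple or nonreal. The eigenvalue condition always holds if $M_0$ has rank one. In Section 4, Theorem 4.3 gives an upper bound for rank one under a nondegeneracy condition. On the Sun–Ye matrix, serial GP-SOR has $N=\Theta(\kappa^{3/4})$ for $k=3$, and an exponent below one for every odd $k\ge3$. Section 5 shows that the efficiency of two processors can be of order $\kappa^{1/4}$ or $\kappa^{-1/4}$. These are the extreme orders under the hypotheses of Theorem 3.3. We do not determine the best exponent for each $\nu\ge3$.

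Our notation is as follows. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $M_0$, $M_1$ and the splitting, and hence on $k$ and $\omega$, but not on $\mu$ or the starting point. We write $X\asymp Y$ for $cY\le X\le CY$. Lengths $|x|$ and angles refer to the inner product $\langle x,y\rangle:=\frac12x^T(B+B^T)y$. For a real number $\theta$, $\|\theta\|$ is the distance to the nearest integer. The vector of ones is $\mathbf 1$.

## 2. GP-SOR as a Drifting Rotation

Let $A:=B^{-1}M$, $x^i:=z^i-\bar z$ and $h_i:=f(z^i)-f(\bar z)$. On a small enough sublevel set of $f$, both $z$ and $z-A(z-\bar z)$ are positive. There the constraints affect neither (1.2) nor the line search, and

$$d^i=-Ax^i,\qquad d^{i+1}=(I-\lambda_iA)d^i,\qquad \lambda_i=\frac{|d^i|^2}{(d^i)^TMd^i}. \tag{2.1}$$

The iteration is homogeneous, so $N$ is a worst case over all directions $d^0$.

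The zero eigenvalue of $A_0:=B_0^{-1}M_0$ is semisimple. Indeed, if $u=A_0x\in V_0$, then $u^TB_0u=u^TM_0x=0$, so $u=0$. The spectral projection of $A$ for its eigenvalues near zero differs from that of $A_0$ by $O(\mu)$ [6]. We use it to identify $V_0$ with its range $V$, which is invariant under $A$. Under this identification the bilinear form of $M=BA$ on $V$ is that of $\mu M_1$ up to $O(\mu^2)$. Hence

$$A|_V=\mu G,\qquad G=G_0+O(\mu),$$

where the invertible map $G_0:V_0\to V_0$ is defined by

$$v^TB_0G_0u=v^TM_1u\quad\text{for all }u,v\in V_0. \tag{2.2}$$

Let $W$ be an invariant line or plane of $A$ on which $|Aw|\ge c|w|$. For $w\in W$ and $u\in V$ we have $w^TMw\asymp|w|^2$, $u^TMu\asymp\mu|u|^2$ and $|Mu|\le C\mu|u|$. It follows that

$$(w+u)^TM(w+u)=(1+O(\sqrt\mu))(w^TMw+u^TMu),\qquad |w+u|\asymp|w|+|u|. \tag{2.3}$$

Put $\tau_i:=\mu\lambda_i$, and call $t_n:=\sum_{i<n}\tau_i$ the *slow time*. If $d^i=w^i+u^i\in W\oplus V$, then

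$$u^{i+1}=(I-\tau_iG)u^i. \tag{2.4}$$

From now on $\bar\tau>0$ is a sufficiently small constant.

**2.1 Lemma** (Slow time measures progress)

(a) For every starting direction, $\tau_i\ge c\mu$ and $h_{i+1}\le(1-c\tau_i)h_i$. In particular $N\le C\kappa$.

(b) Let $d^0=w^0+u^0\in W\oplus V$ with $|w^0|\le C\kappa^{1/4}|u^0|$, and let $\tau_i\le\bar\tau$ for $i<n$. Then $h_n\ge\frac34\exp(-Ct_n)h_0$. In particular $h_n>h_0/2$ if $t_n\le\bar\tau$.

**Proof** (a) By (2.1), $\lambda_i\ge c$ and $h_i-h_{i+1}=\lambda_i|d^i|^2/2$. Also $2h_i=(Bd^i)^TM^{-1}Bd^i\le C\kappa|d^i|^2$.

(b) The components of $x^0=-A^{-1}d^0$ in $W$ and $V$ have squared $M$-norms of orders $|w^0|^2$ and $\kappa|u^0|^2$. By (2.3) the second accounts for a fraction $1-o(1)$ of $2h_0$. On $V$ the $M$-norm is uniformly equivalent to $\sqrt\mu\,|\cdot|$, so $I-\tau_iG$ multiplies it by at least $1-C\tau_i$. Now apply (2.3) to $x^n$. ∎

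For the rest of this section suppose that $A_0$ has a simple real nonzero eigenvalue. Then $A$ has a nearby real eigenvalue $\alpha$ with a unit eigenvector $e=e_0+O(\mu)$, and $\alpha=e^TMe\asymp1$. Take $W$ to be the span of $e$. For $0\ne u\in V$ define $\psi(u)\in(0,1)$ by

$$\cos\pi\psi(u)=\langle e,u\rangle/|u|.$$

Since $e_0\notin V_0$, we have $c\le\psi\le1-c$. When $u^i\ne0$, let $\psi_i:=\psi(u^i)$. Let $\pi\theta_i$ be the angle from $u^i$ to the line through $d^i$, measured in the plane of $u^i$ and $e$, in the direction of $e$. The *phase* $\theta_i$ is defined modulo 1.

**2.2 Lemma** (Rotation law) If $d^i\in W\oplus V$ and $u^i\ne0$, then

$$\lambda_i\asymp\frac1{\|\theta_i\|^2+\mu}. \tag{2.5}$$

If in addition $\tau_i\le\bar\tau$, then $u^{i+1}\ne0$ and

$$\theta_{i+1}\equiv\theta_i+\psi_{i+1}+\epsilon_i\pmod 1,\qquad |\epsilon_i|\le C\mu\sqrt{\lambda_i}\le C\tau_i. \tag{2.6}$$

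**Proof** In this proof we measure $\theta$ and $\psi$ in radians, drop the index $i$, and mark the next iterate by a prime. Let $\hat u:=u/|u|$ and $\sigma:=\sin(\psi-\theta)\ne0$. Up to a scalar factor,

$$d=\sigma\hat u+(\sin\theta)e,\qquad |d|=\sin\psi,\qquad d^TMd=\alpha\sin^2\theta+O(\mu|\sigma|).$$

Together with $d^TMd\ge c\mu$, this gives (2.5).

If $\tau\le\bar\tau$, then $\tau\asymp\mu/\sin^2\theta$, and

$$\alpha\lambda=\frac{\sin^2\psi}{\sin^2\theta}\,\big(1+O(\tau|\sigma|)\big).$$

By (2.4), $(I-\tau G)\hat u$ is a scalar $1+O(\tau)$ times $\hat u'$, and $\psi'=\psi+O(\tau)$. Using $\sin^2\psi-\sin^2\theta=\sigma\sin(\psi+\theta)$, we obtain

$$d'=-\frac{\sigma}{\sin\theta}\Big[-(1+O(\tau))(\sin\theta)\hat u'+\big(\sin(\theta+\psi')+O(\tau)\big)e\Big].$$

Without the two error terms, the bracket is a vector of length $\sin\psi'\ge c$ and phase exactly $\theta+\psi'$. The determinant of the coefficient pairs with and without the errors is $O(\tau|\sin\theta|)$. The phase error is therefore $O(\tau|\sin\theta|)=O(\mu\sqrt\lambda)$. ∎

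To describe the drift of $\psi$, put $F_0:=\psi$ and

$$F_{j+1}(u):=\frac{d}{dt}F_j(\exp(-tG)u)\Big|_{t=0}.$$

Each $F_j$ is positively homogeneous of degree zero and is smooth on the unit sphere of $V$, uniformly in $\mu$. Thus for $\tau_i\le\bar\tau$,

$$F_j(u^{i+1})=F_j(u^i)+\tau_iF_{j+1}(u^i)+O(\tau_i^2). \tag{2.7}$$

Moreover $F_j=F_j^0+O(\mu)$, where the functions $F_j^0$ on $V_0$, including $\psi^0=F_0^0$, are built in the same way from $B_0$, $e_0$ and $G_0$.

We call the splitting *elliptic* if $\nu=2$, $G_0$ has no real eigenvalue, and $e_0$ is not orthogonal to $V_0$ in the limiting inner product. In that case let $\chi$ be the polar angle of $u$ in $V$, measured from the projection of $e$. With a suitable orientation,

$$\cos\pi\psi=\ell\cos\chi,\qquad c\le\ell\le1-c,\qquad \chi_{i+1}-\chi_i\asymp\tau_i\ \text{ if }\tau_i\le\bar\tau. \tag{2.8}$$

The last relation holds because $G_0u$ is never parallel to $u$.

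## 3. Lower Bounds for GP-SOR

By (2.5), a long step occurs only when the phase is near zero. If $\psi$ stays close to one rational number, the phase can avoid zero altogether.

**3.1 Lemma** (Staying at one fraction) Let $\nu\ge2$, and let $A_0$ have a simple real nonzero eigenvalue.

(a) If $\psi^0$ is rational at a real eigenvector of $G_0$, or if $F_1^0\equiv0$, then $N\ge c\kappa$.

(b) In all cases $N\ge c\kappa^{1-1/\nu}$.

**Proof** Fix a fraction $a/b$ and start with $\theta_0=1/(2b)$. While $\theta_i-ia/b$ remains within $1/(4b)$ of $\theta_0$, we have $\|\theta_i\|\ge1/(4b)$, and hence $\tau_i\le C\mu$. Suppose that steps of this size keep $|\psi_i-a/b|\le\Delta$ for $i\le n$, where $n\le c\kappa$. By (2.6) and induction, the phase condition then persists for $n$ steps provided

$$n(\Delta+C\mu)\le 1/(4b).$$

For small $c$, Lemma 2.1(b) then gives $N>n$.

(a) In the first case, let $u^0\in V$ correspond to the eigenvector and let $a/b$ be the rational value. Since $G=G_0+O(\mu)$, the direction of $u^i$ changes by $O(\mu)$ in $c\kappa$ steps. In the second case take $u^0\perp e$ and $a/b=1/2$. By (2.7), each step changes $\psi$ by $O(\mu^2)$. In both cases $\Delta=C\mu$ and $n=\lfloor c\kappa\rfloor$ will do.

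(b) Choose a unit vector $u^0\in V$ with $\langle e,G^ju^0\rangle=0$ for $0\le j\le\nu-2$. Expanding the product of the factors in (2.4) gives $\langle e,u^i\rangle=O((\mu n)^{\nu-1})$ for $i\le n$. Take $a/b=1/2$, $\Delta=C(\mu n)^{\nu-1}$ and $n=\lfloor c\kappa^{1-1/\nu}\rfloor$. ∎

For $\nu=2$, part (b) gives only $\sqrt\kappa$. We obtain more by visiting many fractions in turn.

In the rest of this section $Q:=\eta\kappa^{1/4}$, where $\eta$ is a small constant. Call a reduced fraction $a/b$ *admissible* if $Q/2\le b\le Q$. Its *cell* is the closed interval of radius $1/(8Q^2)$ about it. Distinct cells are at least $3/(4Q^2)$ apart. By Möbius inversion and the mean value of Euler's function [5], an interval of length $L\le 1$ contains

$$\frac{9}{4\pi^2}LQ^2+O(Q\log Q) \tag{3.1}$$

admissible fractions.

The next lemma uses a real-valued *clock* $\chi_i$. In its two applications the clock is $\psi_i$ itself or the polar angle in (2.8).

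**3.2 Lemma** (Prescribed itinerary) In the setting of Lemma 2.2, let $u^0$ range over a continuous path in $V\setminus\{0\}$, and let $\theta_0=\psi_0+1/(100Q)$. Suppose that $\psi_i=\Psi(\chi_i)$, where $\chi_i$ depends continuously on the path parameter. Let $J_1,J_2,\dots$ be a finite or infinite sequence of compact intervals, ordered from left to right. Assume the following for some constants $c_1,C_1$.

(i) $c_1\tau_i\le\chi_{i+1}-\chi_i\le C_1\tau_i$ whenever $\tau_0,\dots,\tau_i\le\bar\tau$ and $\chi_0,\dots,\chi_i\le\sup\bigcup_jJ_j$.

(ii) $\Psi$ maps $J_j$ onto the cell of an admissible fraction $a_j/b_j$.

(iii) The distance between $J_j$ and $J_{j+1}$ is at least $c_1/Q^2$, and their union has diameter at most $c_1\bar\tau$.

(iv) $\chi_0$ takes every value in $J_1$.

Put $n_j:=b_1+\dots+b_{j-1}$. If $\eta$ is small enough, there is a point of the path whose orbit satisfies, for every $j$, both $\chi_{n_j}\in J_j$ and $\tau_i\le\bar\tau$ for all $i<n_j$.

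**Proof** We construct nested compact parameter intervals $P_j$ such that $\chi_{n_j}$ maps $P_j$ onto $J_j$ and, throughout $P_j$,

$$\tau_i\le\bar\tau\ \ (i<n_j),\qquad \|\theta_{n_j}-\psi_{n_j}\|\le\frac1{100Q}. \tag{3.2}$$

Any point of $\bigcap_jP_j$ then proves the lemma. The interval $P_1$ exists by (iv). Given $P_j$, write $n,a,b$ for $n_j,a_j,b_j$.

*The first $b-1$ steps.* We claim that for $0\le l\le b-1$,

$$\|\theta_{n+l}-(l+1)\psi_n\|\le\frac1{50Q}. \tag{3.3}$$

This holds for $l=0$. Since $|\psi_n-a/b|\le1/(8Q^2)$, inequality (3.3) places $\theta_{n+l}$ within $1/(2b)$ of $(l+1)a/b$. For $l\le b-2$ it therefore gives $\|\theta_{n+l}\|\ge\frac12\|(l+1)a/b\|$.

Suppose that (3.3) holds for all indices below $l$. By (2.5), the slow time from $n$ to $n+l$ is at most

$$C\mu\sum_{s=1}^{b-1}\|sa/b\|^{-2}\le C\mu Q^2=C\eta^4/Q^2. \tag{3.4}$$

The drift of $\psi$ and the sum of the errors in (2.6) obey the same bound. The left side of (3.3) is thus at most $1/(100Q)+C\eta^4/Q$. This proves the claim for small $\eta$.

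*The last step.* Let $\theta^*\in(-\frac12,\frac12)$ represent $\theta_{n+b-1}$, and let $\tau^*:=\tau_{n+b-1}$. Both are continuous on $P_j$, and by (3.3),

$$|\theta^*-b(\psi_n-a/b)|\le1/(50Q).$$

Where $\psi_n$ is the right end of the cell, $\theta^*\ge1/(25Q)$, so $\tau^*\le C\eta^4/Q^2$. Where $\psi_n$ is the left end, $\theta^*<0$. Between these parameters $\theta^*$ vanishes, and there $\tau^*\ge c>\bar\tau$ by (2.5).

Hence $P_j$ has a subinterval on which $\tau^*\le\bar\tau$, with $\tau^*\le C\eta^4/Q^2$ at one end and $\tau^*=\bar\tau$ at the other. By (i), (iii) and (3.4), $\chi_{n+b}<\min J_{j+1}$ at the first end, and $\chi_{n+b}\ge\max J_{j+1}$ at the second. Choose within it an interval $P_{j+1}$ that $\chi_{n+b}$ maps onto $J_{j+1}$.

On $P_{j+1}$ the clock advances by at least $c_1/Q^2$ during these $b$ steps. In view of (3.4), this forces $\tau^*\ge c/Q^2$, with $c$ independent of $\eta$. By (2.5) and (2.6),

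$$\|\theta_{n+b}-\psi_{n+b}\|\le|\theta^*|+C\sqrt\mu\le C\sqrt\mu\,Q=C\eta^2/Q.$$

For small $\eta$ this restores (3.2). ∎

**3.3 Theorem** (Lower bound) Let $\nu\ge2$, and let $B_0^{-1}M_0$ have a nonzero eigenvalue that is simple or nonreal. Then

$$N\ge c\,\kappa^{\max\{3/4,\;1-1/\nu\}}.$$

If the splitting is elliptic, there is also a starting point for which

$$h_n\ge c\exp(-Cn/\kappa^{3/4})\,h_0\quad\text{for all }n\ge0. \tag{3.5}$$

**Proof** *A nonreal eigenvalue.* Let $\alpha$ be a nearby eigenvalue of $A$. Let $W$ be spanned by the real and imaginary parts of a corresponding eigenvector. For $\lambda\ge0$, the restriction of $I-\lambda A$ to $W$ has norm at most $C(1+\lambda)$ and determinant $|1-\lambda\alpha|^2\ge c(1+\lambda)^2$. Thus $|(I-\lambda A)w|\ge c(1+\lambda)|w|$ on $W$, and likewise $|Aw|\ge c|w|$.

Put $Y_i:=|w^i|/|u^i|$ and start with $Y_0=1$. If $Y_i\ge\kappa^{-1/4}$, then (2.3) gives $\lambda_i\asymp1+Y_i^{-2}$. In particular $\tau_i=O(\sqrt\mu)$, and so $Y_{i+1}\ge c(Y_i+Y_i^{-1})\ge2c$. By induction all the $\lambda_i$ are bounded, and Lemma 2.1(b) gives $N\ge c\kappa$.

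*A simple real eigenvalue.* By Lemma 3.1 it remains to prove $N\ge c\kappa^{3/4}$ when $F_1^0\not\equiv0$. Since $F_1(-u)=-F_1(u)$, there are a constant $c_1\le3/4$ and a unit vector $u^*\in V$ with $F_1(u^*)\ge4c_1$.

Take the path $u^0=(I-sG)u^*$, $0\le s\le\bar\tau$, and count $s$ as an initial amount of slow time. For small $\bar\tau$, (2.7) shows that $\psi$ increases at a rate between $2c_1$ and $C_1$ per unit of slow time, up to slow time $2\bar\tau$. Let $\chi_i:=\psi_i$, and let the $J_j$ be all the cells contained in $[\psi(u^*),\psi(u^*)+c_1\bar\tau]$.

As long as each $\tau_i$ is at most $\bar\tau$ and $\psi_i$ has not left this interval, induction shows that the slow time is at most $\bar\tau/2$. Thus (i) of Lemma 3.2 holds, and (ii)–(iv) are immediate. By (3.1) there are at least $cQ^2$ cells. The lemma gives an orbit that makes at least $cQ^3$ steps in slow time at most $\bar\tau$. Lemma 2.1(b) now gives $N\ge c\kappa^{3/4}$.

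*The elliptic case.* Use the lifted polar angle in (2.8) as the clock, so that $\Psi(\chi)=\pi^{-1}\arccos(\ell\cos\chi)$. Take all the cells that lie in the range of $\Psi$ at distance at least $Q^{-2}$ from its ends. Let the $J_j$ be the components of their preimages in $\chi\ge0$.

Since $\Psi$ is uniformly Lipschitz, consecutive components are at least $c/Q^2$ apart. By (3.1), the diameters in (iii) tend to zero uniformly as $\mu\to0$. Lemma 3.2 therefore applies, with $u^0$ running around the unit circle. Each half turn of $\chi$ contains at least $cQ^2$ of the intervals, and so takes at least $cQ^3$ steps. Hence $t_n\le C(1+n/Q^3)$ for all $n$, and Lemma 2.1(b) gives (3.5). ∎

## 4. Upper Bounds and the Serial Algorithm

In this section $M_0$ has rank one. Then $A_0$ has exactly one nonzero eigenvalue, which is real and simple, and $R^k=W\oplus V$. If $u^i=0$, the next iterate is $\bar z$. Otherwise Lemma 2.2 applies.

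We first show that a drifting angle forces long steps. The division into neighborhoods of fractions follows the usual treatment of passage through resonance [3].

**4.1 Lemma** (Passage through the fractions) Let $1\le Q\le\kappa^{1/3}$. Consider consecutive steps with $\tau_i\le\bar\tau$ along which $\psi_i$ is monotone and

$$|\psi_{i+1}-\psi_i|\ge\lambda_i/(2Q^4). \tag{4.1}$$

If $\psi$ changes by $R$ in total, the number of steps is at most $C(Q^3R+Q^2)$.

**Proof** Changing the signs of $\theta$ and $\psi$ if necessary, we may take $\psi_i$ increasing. Fix a reduced fraction $a/b$ with $b\le Q$, and put $g_i:=b\psi_i-a$. We claim that

$$|g_i|\le2/Q\ \text{ holds for at most }CQ^2/b\text{ indices }i. \tag{4.2}$$

The lemma follows from this claim. By Dirichlet's theorem [5], at any index there is such a fraction with $|g_i|\le1/Q$. Keep it until $g_i>2/Q$, and then choose a new one. Every completed stage advances $\psi$ by at least $1/(bQ)$, so its number of steps is at most $CQ^3$ times its advance. The final stage has at most $CQ^2$ steps.

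To prove (4.2), consider only the indices in question, which are consecutive. By (4.1), the steps that begin and end with $g$ in a given interval of length $y$ satisfy

$$\sum\lambda_i\le2Q^4y/b. \tag{4.3}$$

In particular, the sum over all the steps under consideration is at most $8Q^3/b$. By (2.6) and the Cauchy–Schwarz inequality, any $n$ of them have $\sum|\epsilon_i|\le C\mu\sqrt{nQ^3/b}$. Since $Q^3\le\kappa$, this gives

$$\sum|\epsilon_i|\le\begin{cases}CQ^{-3/2}&\text{if }n\le b,\\ C\kappa^{-1/6}/b&\text{if }n\le20Q^2/b.\end{cases} \tag{4.4}$$

Choose real numbers $\xi_i\equiv\theta_i-ia/b\pmod1$ with $\xi_{i+1}-\xi_i=g_{i+1}/b+\epsilon_i$. By (4.4), $\xi$ moves by at most $3/b$ in any $b$ steps.

Let $y_0$ be the number of the form $2^{-s}/Q$, with $s\ge0$ an integer, that lies in $(b/(2Q^2),b/Q^2]$. Divide the values of $g$ into a central range $|g|\le y_0$ and outer ranges $y<\pm g\le2y$, where $y=y_0,2y_0,\dots,1/Q$.

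*The central range.* Among $b$ consecutive indices, $ia/b$ runs through all multiples of $1/b$ modulo 1. One of these indices therefore has $\|\theta_i\|\le4/b$, and hence $\lambda_i\ge cb^2$. By (4.3), the $\lambda_i$ in this range sum to at most $CQ^2$. The range thus contains at most $CQ^2/b+b\le CQ^2/b$ steps.

*An outer range.* Cut its steps into blocks of length $\lceil9/y\rceil\le20Q^2/b$. By (4.4), $\xi$ moves by at least $8/b$ across a full block. Some multiple $l/b$ therefore separates the first $b$ values of $\xi$ in the block from the last $b$ values.

For indices with $l+ia\equiv0\pmod b$ we have $\theta_i\equiv\xi_i-l/b\pmod1$. The right side changes sign between two successive such indices $i$ and $i+b$. Hence

$$\|\theta_i\|\le|\xi_{i+b}-\xi_i|\le2y+CQ^{-3/2}.$$

Since $\mu\le Q^{-3}$, every full block contains a step with $\lambda_i\ge c/(y^2+Q^{-3})$. By (4.3) and $y\le1/Q$, there are at most $C(Q^4y^3/b+1)$ blocks. The range therefore contains at most

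$$C(Q^4y^2/b+1/y)$$

steps.

Summing over the values of $y$ gives $CQ^2/b$. Only $O(\log 2Q)$ steps pass from one range to another. This proves (4.2). ∎

The drift $F_1$ vanishes at the extrema of $\psi$, so we must also limit the time spent near its zeros. Say that the splitting has *type* $m\ge2$ if $F_1^0,\dots,F_m^0$ have no common zero on $V_0\setminus\{0\}$. An elliptic splitting has type 2, since in (2.8) the critical points of $\psi$ as a function of $\chi$ are nondegenerate and $\chi$ has nonzero speed. The next lemma is a discrete sublevel estimate of van der Corput's kind.

**4.2 Lemma** (Small drift is rare) Let the splitting have type $m$, and put $\beta:=2^{2-m}$. Consider consecutive steps of total slow time at most $\bar\tau$. For $0<\Gamma\le C$, the times $t_i$ with $|F_1(u^i)|\le\Gamma$ can be covered by $C\Gamma^{\beta-1}$ intervals of length $\Gamma$.

**Proof** Let $Z_j(\Gamma):=\{t_i:|F_j(u^i)|\le\Gamma\}$. By compactness and (2.7), for small $\bar\tau$ there is an index $j_0$ with $1\le j_0\le m$ such that $|F_{j_0}(u^i)|\ge c$ throughout. If $j_0=1$, the assertion is immediate.

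Otherwise we show by downward induction that $C\Gamma^{\beta_j-1}$ intervals of length $\Gamma$ cover $Z_j(\Gamma)$, where $\beta_{j_0-1}=1$ and $\beta_j=\beta_{j+1}/2$. By (2.7), $F_{j_0-1}$ is monotone with slope at least $c$ in absolute value. So $Z_{j_0-1}(\Gamma)$ has diameter at most $C\Gamma$, which starts the induction.

Assume the assertion for $j+1$. Subdividing a cover of $Z_{j+1}(\sqrt\Gamma)$ gives a cover of that set by $C\Gamma^{\beta_{j+1}/2-1}$ intervals of length $\Gamma$. Group the remaining times according to $\sigma/2<|F_{j+1}|\le\sigma$, for powers of two $\sigma$ with $\sqrt\Gamma\le\sigma\le C$.

Each group is covered by $C\sigma^{\beta_{j+1}-1}$ intervals of length $c'\sigma$, where $c'$ is a small constant. By (2.7), for two times $t,t'$ of the group in one such interval, the values of $F_j$ differ by at least $\sigma|t-t'|/4$. Those times that belong to $Z_j(\Gamma)$ thus lie within $8\Gamma/\sigma$ of one another, and $C/\sigma$ intervals of length $\Gamma$ cover them. Finally,

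$$\sum_\sigma\sigma^{\beta_{j+1}-2}\le C\Gamma^{\beta_{j+1}/2-1}.$$

This completes the induction, and $\beta_1\ge\beta$. ∎

**4.3 Theorem** (Upper bound) If $M_0$ has rank one and the splitting has type $m$, then

$$N\le C\big(\kappa^{3/4}+\kappa^{1-2^{2-m}/3}\big).$$

If $M_0$ has rank one and the splitting is elliptic, then for $0<\varepsilon\le\frac12$ the local worst-case number of iterations needed to reach $h_n\le\varepsilon h_0$ is $\Theta(\kappa^{3/4}\log(1/\varepsilon))$.

**Proof** By Lemma 2.1(a), a bounded amount of slow time halves $h$. It is therefore enough to bound the length of a run of consecutive steps whose total slow time is at most $\bar\tau$.

Divide the run into windows. For a window starting at index $i$, put

$$\gamma:=\max\{|F_1(u^i)|,\ \kappa^{-1/3}\}.$$

End the window with the first step that brings its slow time above $c'\gamma$, where $c'$ is a small constant, or else at the end of the run. Let $t\le c'\gamma$ be the slow time of the window without its last step.

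If $\gamma=\kappa^{-1/3}$, then $\tau_j\ge c\mu$ bounds the length of the window by $C\kappa\gamma=C\sqrt{\kappa/\gamma}$. Otherwise (2.7) shows that, apart from the last step, the increments of $\psi$ have one sign and absolute values between $\gamma\tau_j/2$ and $2\gamma\tau_j$. Lemma 4.1 then applies with $Q=(\kappa/\gamma)^{1/4}\le\kappa^{1/3}$ and $R\le2\gamma t$. In both cases the window has at most

$$C\big(\kappa^{3/4}t+\sqrt{\kappa/\gamma}\big)$$

steps.

The first terms sum to at most $C\kappa^{3/4}$. The windows with $\Gamma/2<\gamma\le\Gamma$ start at times at least $c'\Gamma/2$ apart, and $|F_1|\le\Gamma$ at those times. By Lemma 4.2 there are at most $C\Gamma^{\beta-1}$ of them. Summing over powers of two $\Gamma\ge\kappa^{-1/3}$, the second terms contribute at most

$$C\sqrt\kappa\sum_\Gamma\Gamma^{\beta-3/2}\le C\kappa^{1-\beta/3}.$$

This proves the first assertion.

In the elliptic case $m=2$, so $N\le C\kappa^{3/4}$, and repeated halving gives the upper bound for every $\varepsilon$. The lower bound follows from (3.5) when $\varepsilon$ is below a fixed constant, and from $N\ge c\kappa^{3/4}$ otherwise. ∎

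**4.4 Corollary** (The Sun–Ye matrix) Fix $\omega\in(0,2)$ and apply serial GP-SOR to $M=\mathbf 1\mathbf 1^T+\mu I$.

(i) If $k=3$, the splitting is elliptic. Hence the local worst-case iteration count is $\Theta(\kappa^{3/4}\log(1/\varepsilon))$ for $0<\varepsilon\le\frac12$.

(ii) If $k\ge5$ is odd, then $c\kappa^{(k-2)/(k-1)}\le N\le C\kappa^{1-\beta'}$ for some $\beta'=\beta'(k,\omega)>0$.

**Proof** Put $\delta:=1/\omega-1/2>0$. Here $B_0=\omega^{-1}I+L$, where $L$ has ones below the diagonal and zeros elsewhere. Its symmetric part is $\delta I+\frac12\mathbf 1\mathbf 1^T$. The space $V_0$ consists of the vectors with zero sum, and $e_0$ is proportional to

$$B_0^{-1}\mathbf 1=\omega\,\big(1,\,1-\omega,\,\dots,\,(1-\omega)^{k-1}\big)^T.$$

In the limiting inner product, $\langle e_0,u\rangle=\delta e_0^Tu$ for $u\in V_0$.

For $1\le j<k$ let $\zeta:=\exp(2\pi\mathrm ij/k)$ and $\phi_j:=(1,\zeta,\dots,\zeta^{k-1})^T$. Then $L\phi_j=(\phi_j-\mathbf 1)/(\zeta-1)$. By (2.2), $\phi_j$ is an eigenvector of $G_0$ with eigenvalue

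$$\big(\delta-\tfrac{\mathrm i}2\cot(\pi j/k)\big)^{-1}.$$

For odd $k$ these eigenvalues form nonreal conjugate pairs, and different pairs have different real parts. Also

$$(B_0^{-1}\mathbf 1)^T\phi_j=\frac{\omega\,(1-(1-\omega)^k)}{1-(1-\omega)\zeta}\ne0.$$

For $k=3$ this proves that the splitting is elliptic.

For any odd $k$ and $0\ne u\in V_0$, the function $e_0^T\exp(-tG_0)u$ is a nontrivial sum of damped sinusoids with distinct damping rates. It therefore changes sign. So the analytic function $\psi^0(\exp(-tG_0)u)$ is not constant, and $F_j^0(u)\ne0$ for some $j\ge1$. By compactness of the unit sphere, the splitting has finite type. Part (ii) follows from Theorems 3.3 and 4.3. ∎

**4.5 Remark** The gain in Corollary 4.4 needs both the line search and the lack of symmetry. With stepsizes bounded independently of $\mu$, as in classical SOR, an error in $V$ takes at least $c\kappa$ iterations to halve, by (2.4). If $B_0$ is symmetric, as for $K=0$, then $e_0\perp V_0$ and $\psi^0\equiv\frac12$. Lemma 3.1(a) then gives $N\asymp\kappa$.

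**4.6 Remark** The hypothesis $\nu\ge2$ cannot be dropped from Theorem 3.3. Take the serial algorithm on $\mathbf 1\mathbf 1^T+\mu I$ with $k=2$. The line search gives $(d^i)^TBd^{i+1}=0$, so the line through $d^i$ turns by a fixed angle, as in [4]. Up to sign this angle is $\arccos(\omega/2)+O(\mu)$. Suppose that $\pi^{-1}\arccos(\omega/2)$ is an irrational number with bounded partial quotients. Then any $C\sqrt\kappa$ consecutive directions include one within $O(\sqrt\mu)$ of $V_0$. At that step $\tau_i\ge c$, and Lemma 2.1(a) gives $N\le C\sqrt\kappa$.

## 5. Efficiency of Parallel GP-SOR

The efficiency in [7] is $T(1)/(rT(r))$, where $T(r)$ is the running time on $r$ processors. Let $N_r$ be the value of $N$ for a given partition into $r$ blocks. In fixed dimension the cost of an iteration lies between two constants, so the efficiency for the worst-case halving time has the order of $N_1/N_r$. If both splittings satisfy the hypotheses of Theorem 3.3, that theorem and Lemma 2.1(a) give

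$$c\kappa^{-1/4}\le N_1/N_r\le C\kappa^{1/4}. \tag{5.1}$$

Both ends are attained with three variables. Let

$$v_1:=(1,-1,0)^T/\sqrt2,\qquad v_2:=(1,1,-2)^T/\sqrt6,$$

and for $\rho>0$ let

$$M=\mathbf 1\mathbf 1^T+\mu\,(v_1v_1^T+\rho^2v_2v_2^T). \tag{5.2}$$

Assign variables 1 and 2 to one processor and variable 3 to the other.

**5.1 Theorem** (Extreme efficiencies) For every $\omega\in(0,2)$ there is a $\rho>0$ for which (5.2) has

$$N_1\asymp\kappa,\qquad N_2\asymp\kappa^{3/4},$$

and another $\rho>0$ for which it has

$$N_1\asymp\kappa^{3/4},\qquad N_2\asymp\kappa.$$

**Proof** Put $\delta:=1/\omega-1/2$ and $s:=1/\sqrt{12}$. For both algorithms the symmetric part of $B_0$ is at least $\delta I$. In the basis $v_1,v_2$ of $V_0$, the bilinear form of $B_0$ has the matrix

$$\begin{pmatrix}\delta&-s\\ s&\delta_r\end{pmatrix},\qquad \delta_1=\delta,\quad \delta_2=\delta+\tfrac23,$$

where $r$ is the number of processors. The form of $M_1$ has the matrix $\mathrm{diag}(1,\rho^2)$.

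For neither algorithm is $e_0$ orthogonal to $V_0$. For $r=1$ this was shown in Corollary 4.4. For $r=2$, $e_0$ is proportional to $\tilde e:=B_0^{-1}\mathbf 1=\omega(1,1-\omega,1)^T$. The last two entries of $(B_0+B_0^T)\tilde e$ are $2-\omega$ and $2$, so this vector is not a multiple of $\mathbf 1$.

By (2.2), the reciprocals of the eigenvalues of $G_0$ are the roots $x$ of

$$(\delta-x)(\delta_r-\rho^2x)+s^2=0.$$

The discriminant is $(\delta\rho^2-\delta_r)^2-4\rho^2s^2$. Thus the $r$-processor splitting is elliptic exactly when $\rho$ belongs to

$$I_r:=\{\rho>0:\ |\delta\rho-\delta_r/\rho|<2s\}.$$

The expression $\delta\rho-\delta_r/\rho$ increases with $\rho$ and decreases with $\delta_r$. Hence $I_1$ and $I_2$ are bounded open intervals, and each endpoint of $I_2$ exceeds the corresponding endpoint of $I_1$. Each of the two intervals therefore contains an open interval that is disjoint from the closure of the other.

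Fix such a subinterval. On it one algorithm is elliptic, and has $N\asymp\kappa^{3/4}$ by Theorem 4.3. For the other algorithm, say that with $r$ processors, $G_0$ has distinct real eigenvalues. Since $s\ne0$, $v_2$ is not an eigenvector. There is thus a continuous family of eigenvectors $v_1+\xi(\rho)v_2$, and it satisfies

$$s+\delta_r\xi=\rho^2\xi(\delta-s\xi).$$

If $\xi$ were constant, both sides would vanish. This is impossible, because the left side vanishes only at a negative $\xi$, where the right side does not.

By the first relation in (2.8), which uses only that $V_0$ is a plane not orthogonal to $e_0$, the function $\psi^0$ takes each value on at most two rays. So $\psi^0(v_1+\xi(\rho)v_2)$ is a continuous nonconstant function of $\rho$, and it is rational for some $\rho$. For this $\rho$, Lemmas 3.1(a) and 2.1(a) give $N_r\asymp\kappa$. The two choices of subinterval give the two assertions. ∎

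These efficiencies also occur in single runs. Start both algorithms at a worst starting point for the slower one, and stop when the objective error is halved. The upper bound for the faster algorithm holds at every starting point near $\bar z$. The measured efficiency is therefore at least $c\kappa^{1/4}$ in the first example and at most $C\kappa^{-1/4}$ in the second. Thus no bound in terms of $k$, $r$ and $\omega$ alone confines the efficiency of GP-SOR, either from above or away from zero.
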